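# When the Race Is a Lottery After All: A Sharp Width Threshold for Exact Mutual Alignment on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Training from small initial weights is thought to reduce the capacity of a ReLU network because its neurons settle in a few stable activation cells and align there. We determine how far this mechanism reaches for a bias-free hidden layer on a mixture of two Gaussians. The dimension $D$ grows and the Bayes error $\varepsilon$ tends to zero, with $\log(1/\varepsilon)=D^{o(1)}$. The sample size lies between $D\rho^{-1-a}$ and $D\exp(\rho^{-o(1)})$, where $\rho=\max(\varepsilon,1/D)$ and $a>0$ is fixed. Throughout this range, the alignment phase is governed by $\lambda=D\varepsilon$. If $\lambda\to\infty$, then with high probability there is no stable cell, there are $2^{(1+o(1))\lambda}$ attracting directions, and the first two neurons with the same limit direction appear at width $2^{(1/2+o(1))\lambda}$. If $\lambda$ converges, we obtain exact Poisson limit laws. The cause is a set of about $\lambda$ samples on nearly all of which a neuron ends with its random initial gate. When $\lambda$ grows slowly, the width is fixed and a balanced initialization tends to zero, these gates also decide which neuron obtains the highest norm before the loss drops. The best aligned neuron then wins no more often than chance.

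| | $\lambda\to0$ | $\lambda\to\lambda_0$ | $\lambda\to\infty$ |
|---|---|---|---|
| Number of attracting directions | $1$ | $2^{\mathrm{Poisson}(\lambda_0)}$ | $2^{(1+o(1))\lambda}$ |
| Probability that a stable cell exists | $1$ | $e^{-\lambda_0}$ | $0$ |
| Probability that two given neurons align exactly | $1$ | $e^{-\lambda_0/2}$ | $0$ |

*Table 1: Overview of the asymptotic results, for neurons that predict the same class.*

## 1 Introduction

Trained networks can often be compressed by merging or pruning neurons. Pinson [1] explains this through the early dynamics of individual ReLU neurons. The samples divide weight space into cells, and each cell has a target vector. A cell is *stable* if it contains its own target. The alignment theorem of [1] states that every neuron eventually enters a stable cell, so that neurons must share directions once the width exceeds the number $K_{\rm stable}$ of such cells. Two conjectures add that structured data has few stable cells, and that directions can be shared at even smaller widths. Neurons with a common target then race, and the best aligned ones obtain the highest norms.

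It is natural to hope for a guarantee that, on a simple task with enough samples, a modest width suffices for this mechanism. We show that this fails already for two Gaussian classes, and we find the width that is needed. **Our contributions, in the asymptotic regime of Section 2, are these:**

- We count the stable cells and the attracting directions. When $\lambda=D\varepsilon\to\infty$, stable cells disappear, so the alignment theorem of [1] does not hold as stated. They are replaced by $2^{(1+o(1))\lambda}$ attractors on cell boundaries (Theorem 3.2).
- We follow randomly initialized neurons for infinite time under the simplified dynamics of [1]. When $\lambda\to\infty$, exact alignment has a sharp threshold at width $2^{(1/2+o(1))\lambda}$. More samples, within our range, do not change this exponent (Theorem 3.3).
- We show that neurons also keep different gates in the early phase of gradient flow on a balanced network of fixed width. For slowly growing $\lambda$ and vanishing initialization, the best aligned of $d$ neurons wins the race with probability $1/d+o(1)$ (Theorem 3.4).

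**Related Work** Alignment to finitely many directions goes back to Maennel et al. [2]. Boursier and Flammarion [3] give a rigorous treatment in terms of *extremal vectors*, which may lie on cell boundaries, and leave their number as an open question. On orthogonally separable data there is one direction per class [4]. In [5], extremal vectors are shown to concentrate near their population counterparts. For a linear teacher, with a margin assumption and order $D^3\log D$ samples, there are only two. Our results resolve the structure inside such a concentrated cluster when the classes overlap.

The closest dynamical results concern exactly orthogonal inputs, which require $N\le D$. There the samples decouple and the initial gates determine a neuron's direction [6]. Town et al. [7] use this to obtain distinct neurons up to an exponential width, and to determine the order in which they grow. We show that a similar system is hidden in correlated data with $N\gg D$, where a neuron changes about half of its gates, and we compute its size.

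The underlying effect, a sample holding its own gate in place, also creates many fixed points of Lloyd's algorithm in high dimension [8]. Our inequality (7) is an analogue of the comparison between Hartigan's and Lloyd's methods [9]. Appendix A uses the standard leave-one-out method [10].

## 2 Preliminaries and Notation

**Data** We draw $N$ independent samples, with $y_i$ uniform in $\{\pm1\}$ and $x_i\sim\mathcal N(y_i\mu,I_D)$. Class 1 is $C_1=\{i:y_i=1\}$, and class 2 is its complement $C_2$. The matrix $X_J$ has rows $x_i$, $i\in J$, and $X$ has all rows. Put
$$m=\|\mu\|,\quad \varepsilon=\Pr(\mathcal N(0,1)>m),\quad \lambda=D\varepsilon,\quad \rho=\max(\varepsilon,1/D),\quad \kappa=2D/N .$$

**Asymptotic regime** Fix $a\in(0,1/3]$. Except in Lemma 3.1, we assume
$$\rho\to0,\qquad N/D\ge\rho^{-1-a},\qquad L:=m^2+\log(N/D)=\rho^{-o(1)}.$$
One example is $\varepsilon=D^{-0.1}$ with any polynomial $N\ge D^{1.2}$. The error may also vanish arbitrarily slowly, making $\lambda$ almost linear in $D$. We write w.h.p. for "with probability tending to one".

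**Gates, targets and attractors** We consider bias-free neurons that predict class 1. The other class is symmetric. A *gating vector* of $w$ is any $g\in[0,1]^N$ with $g_i=1$ when $x_i\cdot w>0$ and $g_i=0$ when $x_i\cdot w<0$. Its *target* is given by the linear map
$$\gamma(g)=\frac2N\sum_i g_iy_ix_i .$$
This is the target of [1] up to a positive factor. A *fixed point* is a vector $v\ne0$ with $v=\gamma(g)$ for some gating vector $g$ of $v$. Sample $i$ is *tied* at $v$ if $x_i\cdot v=0$.

Stable cells correspond to fixed points without ties. An *attractor* is a fixed point without class 1 ties; by (6) below, it attracts all nearby directions. We denote the two counts by $K_{\rm stable}$ and $K_{\rm attr}$.

**Simplified dynamics** In phase 1 of [1], the network output is neglected and each neuron rotates toward its current target. Up to a change of time, its direction is that of a solution of
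$$\frac{dw}{d\tau}=\gamma(g(\tau)),\qquad g(\tau)\text{ a gating vector of }w(\tau),\qquad \|w(0)\|=1. \tag{1}$$
Class 2 boundaries can attract a neuron from both sides, so their gates may be fractional. In (1) we require the class 1 gates to be $0$ or $1$.

Such solutions exist. By [11], $w'\in F(w)-\partial V(w)$ has local solutions when $V,W$ are convex and $F\subset\partial W$ is upper semicontinuous with nonempty compact values. Take for $W$ and $V$ the sums of $\frac2N(x_i\cdot w)_+$ over $C_1$ and $C_2$. Bounded speed makes the solutions global. We fix any measurable rule that selects one solution for each initial vector.

Initial directions are independent and uniform, as with Gaussian weights. Two neurons *align* if their directions have the same limit.

## 3 Mathematical Theory

### 3.1 Equations of the Gates

Opening gate $i$ changes $x_i\cdot\gamma$ by $2y_i\|x_i\|^2/N\approx y_i\kappa$. In Appendices A and B we construct numbers $h_i$, depending only on the data, such that
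$$x_i\cdot\gamma(g)=h_i+y_i\kappa g_i+e_i(g), \tag{2}$$
where few of the errors $e_i$ are large near the fixed points. Two sets stand out:
$$B=\{i\in C_1:-\kappa<h_i<0\},\qquad P=\{i\in C_2:0<h_i<\kappa\}.$$
Without the errors, a sample in $B$ is *bistable*: its gate sustains itself in either position. A sample in $P$ is *pinning*: either position of its gate pushes the neuron toward the other. Each set has expected size about $(N/2)\kappa\varepsilon=\lambda$. The sample size cancels, because more samples compete for a narrower window.

### 3.2 Stable Cells

**Lemma 3.1 (Mean number of stable cells).** *Let the samples be i.i.d. from any law such that $x$ has a density and $(x,y)$ is distributed as $(-x,-y)$. Then $\mathbb E K_{\rm stable}=1-2^{-N}$.*

**Proof:** By the symmetry, the labels are uniform and independent of the vectors $z_i=y_ix_i$. A nonempty set $S$ is the active set of a stable cell exactly when $y_i\,z_i\cdot\sum_{j\in S}z_j$ is positive for $i\in S$ and negative otherwise. Almost surely none of these products is zero, so exactly one of the $2^N$ labelings works. Sum over $S$. The empty set has target zero and contributes nothing. ∎

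So stable cells are few, as conjectured in [1]. However, their number need not reflect the number of attractors.

**Theorem 3.2 (Number of attractors).**

1. *If $\lambda\to\lambda_0\in[0,\infty)$, then $(K_{\rm attr},K_{\rm stable})$ converges in law to $(2^{Z},\,2^{Z}\mathbf 1[Z'=0])$, where $Z,Z'$ are independent $\mathrm{Poisson}(\lambda_0)$ variables.*
2. *If $\lambda\to\infty$, then w.h.p. $K_{\rm stable}=0$ and $K_{\rm attr}=2^{(1+o(1))\lambda}$, and every attractor has $(1+o(1))\lambda$ tied samples.*

**Proof outline:** Up to few exceptions, (2) fixes the class 1 gates outside $B$ and forces ties on $P$. Conversely, we approximately realize any pattern on $B$ by maximizing a potential with a small reward for that pattern. See Appendix C for the detailed proof.

### 3.3 Mutual Alignment

A large number of attractors does not by itself prevent alignment, since one basin could contain almost every initial direction. The next theorem rules this out.

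**Theorem 3.3 (Width needed for alignment).** *Consider $d$ neurons that follow (1).*

1. *If $\lambda\to\lambda_0\in[0,\infty)$, two given neurons align with probability tending to $e^{-\lambda_0/2}$.*
2. *If $\lambda\to\infty$ and $d\le2^{\beta\lambda}$ for a fixed $\beta<1/2$, then w.h.p. all neurons converge in direction to attractors and no two align.*
3. *If $\lambda\to\infty$ and $d\ge2^{\beta\lambda}$ for a fixed $\beta>1/2$, then w.h.p. some two neurons align.*
4. *If $\lambda\to\infty$, then w.h.p. the limits of two given neurons form an angle $(1+o(1))\sqrt{2\varepsilon}\,D/(Nm)$.*

**Proof outline:** Over a long but finite time, the accumulated errors in (2) are too small to change most gates in $B$. To reach infinite time, we show that a gate change dissipates almost all the energy that the sample's own contribution releases. This leaves too little energy for many later changes. The limit therefore records about $\lambda$ nearly independent coin flips, and the threshold is that of the birthday problem. See Appendix D.

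### 3.4 Racing

We now train both layers of $f(x)=\sum_\alpha c_\alpha(w_\alpha\cdot x)_+$ by gradient flow on $\frac1N\sum_i\log(1+e^{-y_if(x_i)})$, allowing any gating vectors. The width is fixed. The initialization is balanced, with $|c_\alpha|=\|w_\alpha\|=\sigma$. We compare the $d\ge2$ neurons with $c_\alpha>0$, and write $Q=\sum_\alpha\|w_\alpha\|^2$ for the sum over all neurons.

**Theorem 3.4 (The winner is drawn by lot).** *Let $\lambda\to\infty$.*

1. *If $\sigma\ge\exp(-\rho^{-a/9})$, then w.h.p. any two of the $d$ neurons have different gates on at least $(1/2-o(1))\lambda$ samples, for as long as $Q\le\kappa^3$.*
2. *If $\lambda\le D^{a/4}$, then w.h.p. one of the $d$ neurons, $\alpha^*$, wins in the following sense. Fix the data and initial directions, and let $\sigma\to0$. Stop when $Q$ first reaches $q_\sigma$, where $q_\sigma\to0$ and $q_\sigma/\sigma^2\to\infty$. Then $\|w_\alpha\|/\|w_{\alpha^*}\|\to0$ for the other $d-1$ neurons. The probability that $\alpha^*$ has the smallest initial angle to its target is $1/d+o(1)$. This holds for both its initial target and its limiting target.*

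**Proof outline:** While $Q$ is small, each neuron follows a perturbation of (1). In part 2, its eventual growth rate is determined by its initial gates on $B$. Those samples are almost orthogonal to $\mu$, so their gates are asymptotically independent of the initial alignment. See Appendix E.

## 4 Relationship to Effective Capacity

Replacing stable cells by attractors repairs the pigeonhole argument of [1] in our setting. Theorem 3.3 shows how far the repaired argument can be improved when $\lambda\to\infty$. Shared directions appear at width $K_{\rm attr}^{1/2+o(1)}$ and no earlier. Unequal basin sizes, proposed in [1] as a source of earlier merging, do not change this exponent.

**Note 1: Approximate merging** The angles in Theorem 3.3 tend to zero, in agreement with [5]. Our results therefore do not contradict clustering at a fixed cosine threshold. More data shrinks the cluster while leaving the exponent of its number of attractors unchanged. By Theorem 3.4, these small differences can still decide the ranking of the norms.

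**Note 2: Detecting stable cells** The detection algorithm of [1] counts the distinct gating patterns left in a population of probes, so it always returns a positive number. When $\lambda\to\infty$, the true number is zero w.h.p.

## 5 Limitations and Conclusion

On a Gaussian mixture, the product of dimension and Bayes error determines whether neurons forget their initial gates. When it is small, they share one stable cell. When it is large, exact alignment requires a width exponential in that product.

Our proofs need isotropic noise, zero biases, vanishing Bayes error and the stated range of sample sizes. They do not cover finite learning rates or training after the loss drops. The second part of Theorem 3.4 requires $\lambda\le D^{a/4}$ and gives no rate in $\sigma$. We do not claim that it describes practical initialization scales.

## Appendix A: Estimates for the Dataset

Set
$$\Lambda=\rho D,\quad \delta=\rho^{a/3},\quad \theta=\rho^{(1+a)/2},\quad b=\kappa\rho^{-1/3},\quad k_0=\lceil D\rho^{2/3}\rceil .$$
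We write $u\lesssim u'$ for $u\le CL^Cu'$ with a constant $C$. Any fixed positive power of $\rho$ absorbs such factors. We will use $\sqrt\kappa\le2\theta$, $\rho^{2/3}\le\theta$ and $\sqrt D\,\theta=\sqrt\Lambda\,\delta^{3/2}$.

We call $\lambda\le D^{a/4}$ the *small case*. There $\delta\Lambda\le D^{-a/18}$, so any count that is $\lesssim\delta\Lambda$ is eventually zero.

**Lemma A.1.** *With probability at least $1-N^{-cL}$, for a constant $c>0$:*

(a) *For every $J$, with $k=\max(|J|,\Lambda)$, we have $\|X_JX_J^\top-DI\|\lesssim\sqrt{Dk}+k$. In particular $\|X_J\|^2\lesssim D+|J|$.*

(b) *Every gating vector $g$ of a nonzero vector satisfies $\|\gamma(g)-\mu\|\lesssim\sqrt\kappa$.*

(c) *For every $v$ in $\mathcal V=\{v:\|v-\mu\|\le\kappa^{1/3}\}$, the number of samples with $|x_i\cdot v|\le b$ is $\lesssim D$.*

**Proof:** Since $\log N\le3\Lambda L$, failure probabilities $e^{-c\Lambda L^2}$ suffice.

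(a) A standard Gaussian $k\times D$ matrix $G$ satisfies
$$\|GG^\top-DI\|\le C\big(\sqrt D(\sqrt k+u)+(\sqrt k+u)^2\big)$$
with probability at least $1-2e^{-u^2}$ [12, Section 4.6]. Take $u=L\sqrt k$ and a union bound over the at most $e^{3kL}$ sets of each size $k\ge\Lambda$. Smaller sets follow by inclusion. The class means add to $G$ a matrix of norm $m\sqrt k\lesssim\sqrt k$, which preserves the claim.

(b) Condition on the $z_i=y_ix_i$, and let $\bar z$ be their mean. In an open cell,
$$\gamma(g)=\bar z+\frac1N\sum_i y_i\operatorname{sign}(z_i\cdot w)z_i .$$
There are at most $2(eN/D)^D$ sign patterns [13]. The labels are independent signs. By Hoeffding's inequality, the component of the sum along a given unit vector exceeds $L\sqrt D\|X\|$ with probability at most $e^{-DL^2/2}$. Take a union bound over the patterns and a $1/2$-net of size $5^D$. Then use $\|X\|\lesssim\sqrt N$ and the Gaussian tail bound $\|\bar z-\mu\|\le L\sqrt\kappa$.

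The samples tied at a nonzero vector are almost surely linearly independent. Its gating vectors are therefore convex combinations of those of open cells.

(c) For fixed $v\in\mathcal V$ we have $(\mu\cdot v)^2/\|v\|^2=m^2-o(1)$ and $\|v\|\sim m$. Also $\varepsilon\sim e^{-m^2/2}/(m\sqrt{2\pi})$. Hence the density of $x_i\cdot v$ given $y_i$ is
$$(1+o(1))\,\varepsilon\,e^{y_iu},\qquad\text{uniformly for }|u|\le2,\ v\in\mathcal V. \tag{3}$$
Suppose that $|x_i\cdot v|\le b$ for all $i\in J$. Let $v'$ be the point closest to $\mu$ that satisfies these constraints. It lies in $\mathcal V$, and it is the projection of $\mu$ onto the solution set of at most $D$ equations $x_i\cdot v'=\pm b$. There are at most $e^{3DL}$ choices of equations. Given the samples in one choice, the number of other samples in the slab of $v'$ is binomial with mean at most $CN\varepsilon b\le D$. It exceeds $DL^2$ with probability at most $2^{-DL^2}$. ∎

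By (a), there is $\omega\lesssim\rho^{1/3}$ such that
$$\Big|\gamma(q)\cdot\gamma(q')-\frac{2\kappa}N\,q\cdot q'\Big|\le\omega\,\frac{2\kappa}N\|q\|\|q'\|,\qquad \|X_J\|^2\le(1+\omega)D, \tag{4}$$
whenever $J$ and the supports of $q,q'$ have size $\lesssim k_0$. Note that $\omega=o(\delta)$.

**A reference vector** Let $H(u)$ be $\frac12+\frac u{2b}$ clipped to $[0,1]$. For a set $I$ of bounded size, define
$$F^I(v)=\frac2N\sum_{i\notin I}H(x_i\cdot v)y_ix_i .$$
On the event of Lemma A.1, its Lipschitz constant on $\mathcal V$ is $\lesssim D/(Nb)\lesssim\rho^{1/3}$. Its coefficients differ from a gating vector in $\lesssim D$ places, so $\|F^I(v)-\mu\|\lesssim\sqrt\kappa$. Thus $F^I$ contracts $\mathcal V$ into itself.

Let $v^I$ be its fixed point whenever $F^I$ is a $1/2$-contraction of $\mathcal V$ into itself, and $\mu$ otherwise. This vector is independent of the samples in $I$. Define
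$$v^*=v^\emptyset,\qquad g_i^*=H(x_i\cdot v^*),\qquad h_i=x_i\cdot v^*-y_i\kappa g_i^* .$$
The *borderline* samples at scale $u$ are $U_u=\{i:\operatorname{dist}(h_i,\{0,-y_i\kappa\})\le u\kappa\}$.

**Lemma A.2.** *If $\lambda\to\lambda_0<\infty$, then $|B|$ and $|P|$ converge in law to independent $\mathrm{Poisson}(\lambda_0)$ variables. If $\lambda\to\infty$, both are $(1+o(1))\lambda$ w.h.p. In either case, w.h.p.:*

- *$|B|\le L\Lambda\le k_0$;*
- *$|U_u|\lesssim u\Lambda$ for $u=\delta$ and $u=3\delta^{1/8}$;*
- *$\#\{i:|x_i\cdot v^*|\le u\}\lesssim N\rho u$ for all $u\in[b,1]$.*

**Proof:** On the event of Lemma A.1,
$$v^*-v^I=\frac2N\sum_{j\in I}g_j^*y_jx_j+\big(F^I(v^*)-F^I(v^I)\big).$$
By contraction, the last term has norm $\lesssim\rho^{1/3}\sqrt D/N$. Multiplying by $x_i$, $i\in I$, and using (a) gives
$$|h_i-x_i\cdot v^I|\lesssim\kappa\rho^{1/3},$$
so this difference is $o(\delta\kappa)$.

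Given the samples outside $I$, the pairs $(y_i,x_i\cdot v^I)$, $i\in I$, are independent with densities (3). Enlarging and shrinking the windows that define $B$ and $P$ by $\delta\kappa$ gives the factorial moments
$$\mathbb E\,(|B|)_j(|P|)_l=(1+o(1))(N\kappa\varepsilon/2)^{j+l}+O(N^{j+l-cL})=(1+o(1))\lambda^{j+l}+o(1).$$
The method of moments gives the Poisson limit, and Chebyshev's inequality gives concentration. The remaining bounds follow from the case $|I|=1$ and Markov's inequality. For the last one, apply it with a factor $L^2$ at each of the $O(L)$ dyadic values of $u$. ∎

From now on we fix a dataset that satisfies the estimates of both lemmas.

## Appendix B: The Gates Are Weakly Coupled

Since $v^*=\gamma(g^*)$, the error in (2) is
$$e(g)=\frac2N(XX^\top-DI)\operatorname{diag}(y)(g-g^*).$$
We say that $g\in[0,1]^N$ *fits* $v$ if it agrees outside $B$ with a gating vector of $v$.

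**Lemma B.1.** *Let $g$ fit $v\ne0$, and put $r=\|v-v^*\|$. Then*
$$\|\gamma(g)-v^*\|\lesssim\kappa+\theta r,\qquad \|e_A(g)\|\lesssim\sqrt\Lambda\,\delta^{3/2}(\kappa+r)\quad\text{for all }|A|\le k_0. \tag{5}$$
*If $r\lesssim\kappa$, then $g-g^*$ has $\lesssim k_0$ nonzero entries. Moreover, $\lesssim\delta\Lambda$ samples are then* exceptional, *meaning that $|e_i(g)|\ge\delta\kappa/4$.*

**Proof:** Choose $1\le M\lesssim1$ with $\|X_J\|^2\le M(D+|J|)$ for all $J$, and put $r_1=(2M)^{-1/2}$.

Suppose first that $r>r_1$. Changing gates on $B$ moves $\gamma$ by $\lesssim\kappa$. Lemma A.1(b) therefore gives $\|\gamma(g)-v^*\|\lesssim\sqrt\kappa\lesssim\theta r$. Also
$$\|e_A\|\le\|X_A\|\,\|\gamma(g)-v^*\|+\kappa\sqrt{k_0}\lesssim\sqrt D\,\theta r .$$

Now suppose that $r\le r_1$. Put $u=\min(1,\rho^{-1/3}(\kappa+r))$, so that $u\ge b$ and $r/u\le r_1$. The set $J=\{i:|x_i\cdot(v-v^*)|\ge u\}$ satisfies $|J|u^2\le M(D+|J|)r^2$. Hence
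$$|J|\le2MDr^2/u^2\lesssim D\rho^{2/3}+Dr^2 .$$
Outside $J\cup B\cup\{i:|x_i\cdot v^*|\le u\}$ we have $g_i=g_i^*$. By Lemma A.2 and $D\le N\rho^{2/3}$, the support of $g-g^*$ has size $\lesssim k:=N\rho^{2/3}(\kappa+r)$. Consequently
$$\|\gamma(g)-v^*\|\lesssim\sqrt{(D+k)k}/N\lesssim\kappa+\theta r.$$
Split that support into $\lesssim k/k_0$ blocks of size at most $k_0$. Apply Lemma A.1(a) to the union of $A$ with each block. Each block contributes $\lesssim\sqrt D\,k_0/N$ to $\|e_A\|$. The total is $\lesssim\sqrt D\rho^{2/3}(\kappa+r)$, which proves (5).

If $r\lesssim\kappa$, then $k\lesssim k_0$. By (5), any set of at most $k_0$ exceptional samples has size $\lesssim\delta\Lambda$. This bound is smaller than $k_0$, so it bounds their total number. ∎

## Appendix C: Counting the Attractors

**Freezing the class 1 gates** For $S\subset C_1$, let $v_S$ maximize the strongly concave function
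$$\Phi_S(v)=\frac2N\sum_{i\in S}x_i\cdot v-\frac2N\sum_{j\in C_2}(x_j\cdot v)_+-\frac12\|v\|^2 .$$
The optimality condition is $v_S=\gamma(g)$, where $g=\mathbf 1_S$ on $C_1$ and $g$ agrees on $C_2$ with a gating vector of $v_S$. Thus the maximum is $\frac12\|v_S\|^2$. An attractor equals $v_S$ for its *pattern* $S$, the set of its active class 1 samples.

Strong concavity gives
$$\|v_S-v_{S'}\|\le\|\gamma(\mathbf 1_S-\mathbf 1_{S'})\|,\qquad \frac d{ds}\|v-v_S\|\le-\|v-v_S\|+\|p\|, \tag{6}$$
the latter along any solution of $dv/ds\in\partial\Phi_S(v)+p$.

Almost surely, the nonzero $v_S$ have no class 1 ties and have distinct norms. To see this, let $J_0$ and $J_1$ be the tied and active class 2 samples. Then $v_S=\Pi\gamma(\mathbf 1_{S\cup J_1})$, where $\Pi\ne0$ projects orthogonally to the samples in $J_0$. Fix one of the finitely many triples $(S,J_0,J_1)$ and all inputs except one $x_i$, $i\in C_1$. Unless this expression for $v_S$ vanishes identically, $x_i\cdot v_S$ is a nonzero polynomial in $x_i$. Also, $\|v_S\|^2$ is a nonconstant polynomial exactly when $i\in S$. Both claims follow.

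**Proof of Theorem 3.2, upper bound and ties:** At a fixed point, (5) gives $r\lesssim\kappa+\theta r$, hence $r\lesssim\kappa$. Discard $U_\delta$ and the exceptional samples, in total $\lesssim\delta\Lambda$ samples. For the rest, (2) shows:

- If $i\notin B\cup P$, then $x_i\cdot v$ is nonzero and has the sign of $h_i$.
- If $i\in P$, then $g_i=1$ implies $x_i\cdot v<0$, and $g_i=0$ implies $x_i\cdot v>0$. Thus $i$ is tied.

The tied set of an attractor therefore differs from $P$ in $\lesssim\delta\Lambda$ places. Outside $B$, its pattern differs from $S_0=\{i\in C_1:h_i>0\}$ in $\lesssim\delta\Lambda$ places. For some integer $j\lesssim\delta\Lambda$,
$$K_{\rm attr}\le2^{|B|}\sum_{l\le j}\binom Nl .$$

**Lower bound:** Fix $A\subset B$. Define rewards $\psi_i=(1-\delta)\kappa/N$ on $A$, $\psi_i=-(1-\delta)\kappa/N$ on $B\setminus A$, and $\psi_i=0$ elsewhere. Let $(S,v)$ maximize $\Phi_S(v)+\sum_{i\in S}\psi_i$ jointly.

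Then $v=v_S=\gamma(g)$, and optimality in $S$ shows that $g$ fits $v$. Moreover $v\ne0$, since $\max_{S'}\Phi_{S'}(\mu)=m^2/2+o(1)$ by Lemma A.1(b), while $\sum_i|\psi_i|=o(1)$. Thus (5) again gives $\|v-v^*\|\lesssim\kappa$.

Change the membership of one $i\in C_1$ to obtain $S'$ and $v'=v_{S'}=\gamma(g')$. By (6), $\|v'-v\|\le\kappa$. Applying Lemma B.1 to the class 2 gates of both vectors shows that $g'-g$ has $\lesssim k_0$ nonzero entries. One entry is $\pm1$, so (4) gives $\frac12\|v'-v\|^2\ge(1-\omega)\kappa/N$.

For $l\in C_2$ we have $(g'_l-g_l)\,x_l\cdot v\le0$. Hence $v\cdot(v'-v)\ge\pm\frac2Nx_i\cdot v$, with the upper sign when $i\notin S$. Expanding $\frac12\|v'\|^2-\frac12\|v\|^2$ and using optimality yields
$$\pm\Big(\frac2Nx_i\cdot v+\psi_i\Big)\le-(1-\omega)\frac\kappa N . \tag{7}$$
Since $\omega\le\delta/2$, this forces $x_i\cdot v>0$ on $S$ and $x_i\cdot v<0$ on $C_1\setminus S$. So $v$ is an attractor.

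If $i\in A\setminus S$, then (7) gives $h_i+e_i\le-(1-3\delta/4)\kappa$. If $i\in(S\cap B)\setminus A$, it gives $h_i+e_i\ge-3\delta\kappa/4$. In both cases $i$ is exceptional or belongs to $U_\delta$. Every subset of $B$ is therefore within Hamming distance $j$ of the restriction of an attractor's pattern, and
$$K_{\rm attr}\ge2^{|B|}\Big/\sum_{l\le j}\binom Nl .$$

The logarithm of this sum is $\lesssim\delta\Lambda$, hence $o(\Lambda)$. With Lemma A.2, this proves part 2. In the small case no samples are discarded. The attractors are then exactly the vectors $v_{S_0\cup A}$, $A\subset B$, and each has tied set $P$. This proves part 1. ∎

## Appendix D: Dynamics of the Incoming Weights

Call a unit vector $w(0)$ *admissible* if $w(0)\cdot\mu\ge-m/2$. A *perturbed trajectory* starts at an admissible vector and solves $dw/d\tau=\gamma(g)+p$, with arbitrary gating vectors $g$ of $w$ and $\|p\|\le\kappa^2$. Put
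$$s=\log(1+\tau),\qquad v=\frac w{1+\tau},\qquad\text{so that}\qquad \frac{dv}{ds}=\gamma(g)-v+p .$$

### D.1 The initial gates survive for a long time

**Lemma D.1.** *A perturbed trajectory satisfies $\|w\|\ge(1+m\tau)/3$ and $\|v-v^*\|\lesssim\kappa+e^{-s}$.*

**Proof:** Admissibility gives $\|w(0)+\tau\mu\|\ge(1+m\tau)/2$. Up to any first zero of $w$, Lemma A.1(b) gives $\|w-w(0)-\tau\mu\|=o(1)\tau$. This proves the first claim.

By (5), $r=\|v-v^*\|$ satisfies $dr/ds\le-(1-M\theta)r+M\kappa$ for some $M\lesssim1$. Thus $r\le(m+2)e^{-(1-M\theta)s}+2M\kappa$. For $s\le2L$ we have $e^{M\theta s}\le2$. For $s>2L$ we have $e^{-(1-M\theta)s}\le e^{-L}\le\kappa$. ∎

**Lemma D.2.** *Let $T=\exp(\delta^{-1/3})$. Along a perturbed trajectory, all but $\lesssim\delta^{1/3}\Lambda$ of the samples $i\in B$ with $|x_i\cdot w(0)|\ge\delta$ keep the strict sign of $x_i\cdot w$ for $\tau\le T$.*

*In the small case, all of them keep it forever. Moreover, the pattern outside $B$ equals $S_0$ after a time bounded in terms of the data.*

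**Proof:** Put $\tilde e_i=e_i(g)+x_i\cdot p$. For $i\in C_1$,
$$\frac d{d\tau}\,x_i\cdot w=h_i+\kappa g_i+\tilde e_i .$$
Suppose that $i\in B\setminus U_\delta$ and that, at all times considered,
$$\int_0^\tau|\tilde e_i|\le\frac\delta2(1+\kappa\tau). \tag{8}$$
If $x_i\cdot w(0)\ge\delta$, then up to its first zero,
$$x_i\cdot w\ge\delta+\delta\kappa\tau-\tfrac\delta2(1+\kappa\tau)>0.$$
So there is no zero. The case $x_i\cdot w(0)\le-\delta$ is the same, using $h_i<-\delta\kappa$.

It remains to check (8). By (5) and Lemma D.1,
$$\|\tilde e_A\|\lesssim\sqrt\Lambda\,\delta^{3/2}\Big(\kappa+\frac1{1+\tau}\Big)\qquad(|A|\le k_0). \tag{9}$$
Let $R_i=\int_0^T|\tilde e_i|/(1+\kappa\tau)\,d\tau$. Minkowski's inequality gives $\|R_B\|\lesssim\sqrt\Lambda\,\delta^{3/2}\log T=\sqrt\Lambda\,\delta^{7/6}$. Hence $R_i\le\delta/2$ for all but $\lesssim\delta^{1/3}\Lambda$ samples of $B$. For these, (8) holds up to time $T$.

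In the small case, apply (9) to singletons. Since $\log(1+\tau)\le L+\kappa\tau$, we get $\int_0^\tau|\tilde e_i|\lesssim\delta\sqrt{\delta\Lambda}\,(1+\kappa\tau)$. This implies (8) at all times. Also $|\tilde e_i|\le\delta\kappa/2$ for $\tau\ge1/\kappa$, and $U_\delta$ is empty. From then on, each $x_i\cdot w$ with $i\in C_1\setminus B$ moves in the direction of the sign of $h_i$ at speed at least $\delta\kappa/2$. ∎

### D.2 Few gates change afterwards

**Lemma D.3.** *For every solution of (1) with an admissible start, $v$ converges to an attractor. At some time $s_0\le\delta^{-1/3}$, the class 1 gates differ from those of the limit in $\lesssim\delta^{1/8}\Lambda$ places.*

**Proof:** Primes denote derivatives in $s$. The potential
$$\Phi(v)=\frac2N\sum_iy_i(x_i\cdot v)_+-\frac12\|v\|^2$$
satisfies $\Phi(v)'=\|v'\|^2$ almost everywhere, because $x_i\cdot v'=0$ at almost every time when $i$ is tied. By Lemma D.1, $E(s):=\int_s^\infty\|v'\|^2\lesssim1$.

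Fix a time $s_0\ge L$ at which the differential equation holds. Write $\eta=v'(s_0)$ and $E=E(s_0)$. From $s_0$ on, $g-g^*$ has $\lesssim k_0$ nonzero entries, so (4) applies to differences of gating vectors.

*Step 1: a gate change costs energy.* Redefine $g(s)=g(s_0)$ for $s<s_0$. Put
$$\bar g(s)=\int_0^\infty e^{-z}g(s-z)\,dz,\qquad q_z(s)=g(s)-g(s-z).$$
For $s\ge s_0$,
$$\bar g'=g-\bar g=\int_0^\infty e^{-z}q_z\,dz,\qquad v'=\gamma(\bar g')+e^{s_0-s}\eta .$$
Let $\|\cdot\|_{L^2}$ refer to $[s_0,\infty)$. The identity $\gamma(g)=v+v'$ gives $\|\gamma(q_z)\|_{L^2}\le(z+2)\sqrt E+\sqrt z\,\|\eta\|$. Apply (4) to each pair $q_z,q_{\tilde z}$ and integrate:
$$\frac{2\kappa}N\|\bar g'\|_{L^2}^2\le\|\gamma(\bar g')\|_{L^2}^2+2\omega\Big(\int_0^\infty e^{-z}\|\gamma(q_z)\|_{L^2}\,dz\Big)^2\le(1+C\omega)\big(\sqrt E+\|\eta\|\big)^2 .$$

For $i\in C_1$ the gate is $0$ or $1$, so $|\bar g_i'|\ge\min(\bar g_i,1-\bar g_i)$. This minimum is Lipschitz and square integrable, hence tends to zero. So $\bar g$ converges on $C_1$ to some $\mathbf 1_S$. At late times $g_i\ne\mathbf 1_S(i)$ implies $|\bar g_i'|\ge1/2$, so such times have finite total measure.

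By (6) with an integrable perturbation, $v\to v_S$. This limit is nonzero, and its class 1 signs weakly agree with $S$. It has no class 1 ties by Appendix C, so it is an attractor.

Let $W=\{i\in C_1:g_i(s_0)\ne\mathbf 1_S(i)\}$ and $Y=\kappa|W|/N$. If $\bar g_i$ travels from $0$ to $1$, the inequality $(\bar g_i')^2\ge(1-\bar g_i)\bar g_i'$ gives $\int(\bar g_i')^2\ge1/2$. The reverse direction is symmetric. Therefore
$$Y\le(1+C\omega)\big(\sqrt E+\|\eta\|\big)^2 . \tag{10}$$

*Step 2: a gate change releases little more than it costs.* Write $v_0=v(s_0)$ and $\Delta=v_S-v_0$. Let $g^\infty$ be a gating vector of $v_S$. Direct expansion gives
$$E=\Phi(v_S)-\Phi(v_0)=\eta\cdot\Delta-\frac12\|\Delta\|^2+\frac2N\sum_iy_i\big(g_i^\infty-g_i(s_0)\big)\,x_i\cdot v_S .$$
The class 2 terms of the sum are nonpositive. A class 1 term vanishes unless $i\in W$, in which case it equals $|x_i\cdot\Delta|-|x_i\cdot v_0|$. By (4),
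$$\frac2N\sum_{i\in W}|x_i\cdot\Delta|\le(1+\omega)\sqrt{2Y}\,\|\Delta\|.$$
Maximizing over $\|\Delta\|$ gives
$$E+\frac2N\sum_{i\in W}|x_i\cdot v_0|\le\big(\|\eta\|+(1+\omega)\sqrt Y\big)^2 . \tag{11}$$
By (10), $E\ge(1-C\omega)Y-2\|\eta\|\sqrt Y$. The leading terms cancel, leaving
$$\frac2N\sum_{i\in W}|x_i\cdot v_0|\le C\big(\omega Y+\|\eta\|\sqrt Y+\|\eta\|^2\big). \tag{12}$$

*Step 3: few samples are close to their boundary.* Put $\nu=\delta^{1/8}$. For $i\in W$,
$$x_i\cdot v_0=h_i+\kappa g_i(s_0)+e_i-x_i\cdot\eta .$$
If $|x_i\cdot v_0|\le\nu\kappa$, then $i\in U_{3\nu}$, or $i$ is exceptional, or $|x_i\cdot\eta|>\nu\kappa$. The number $n$ of such $i\in W$ is therefore $\lesssim\nu\Lambda+D\|\eta\|^2/(\nu\kappa)^2$.

The left side of (12) is at least $2\nu(Y-\kappa n/N)$. Using $\omega=o(\nu)$, Young's inequality and then (11), we obtain
$$Y+E\lesssim\nu\rho\kappa^2+\|\eta\|^2/\nu^2 . \tag{13}$$

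*Step 4: choosing the time.* Suppose that $\|v'\|^2>\nu^3\rho\kappa^2$ almost everywhere on $[L,\delta^{-1/3}]$. Then (13) gives $E(s)\lesssim-E'(s)/\nu^2$ there. Hence $E(\delta^{-1/3}-1)\lesssim\exp(-\delta^{-1/13})$. But the last unit of time alone contributes at least $\nu^3\rho\kappa^2\ge e^{-CL}$, a contradiction.

So we can choose $s_0\in[L,\delta^{-1/3}]$ with $\|\eta\|^2\le\nu^3\rho\kappa^2$. Then (13) gives $|W|\lesssim\nu\Lambda$. ∎

### D.3 Proof of Theorem 3.3

Write $w(0)=\xi/\|\xi\|$ with $\xi$ standard Gaussian, and put $\zeta=X_B\xi/\sqrt D$. Except with probability $e^{-cD}$, the start is admissible and $\|\xi\|\le2\sqrt D$. In that case $|\zeta_i|\ge2\delta$ implies $|x_i\cdot w(0)|\ge\delta$.

The covariance of $\zeta$ is within $\chi\lesssim\sqrt\rho$ of the identity in operator norm. Comparing Gaussian densities gives
$$\text{density of }\zeta\ \le\ \Big(\frac{1+\chi}{1-\chi}\Big)^{|B|/2}\times\text{density of }\mathcal N(0,(1+\chi)I). \tag{14}$$

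*Part 1.* In the small case, the factor in (14) is $1+o(1)$ and $\delta|B|\to0$. So w.h.p. all $|\zeta_i|\ge2\delta$, and the initially active set $A\subset B$ is uniform up to $o(1)$ in total variation. By Lemma D.2 and (6), $v\to v_{S_0\cup A}$. Two neurons thus align with probability $\mathbb E\,2^{-|B|}+o(1)$, which tends to $e^{-\lambda_0/2}$.

*Part 2.* The factor in (14) is now $e^{o(\lambda)}$. Since $de^{-cD}\to0$, w.h.p. all starts satisfy the two conditions above. By Lemmas D.2 and D.3, each neuron converges to an attractor. Its final and initial gates agree on all but $o(\lambda)$ of the samples in $B$ with $|\zeta_i|\ge2\delta$. This bound is uniform over the starts.

If two neurons align, there are therefore only $o(\lambda)$ indices at which their values $\zeta_i$ have opposite signs and both have modulus at least $2\delta$. Under the product law in (14), each index has this property independently with probability $1/2-O(\delta)$. The event thus has probability at most
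$$e^{o(\lambda)}\binom{|B|}{o(\lambda)}\Big(\frac12+O(\delta)\Big)^{|B|-o(\lambda)}=2^{-(1-o(1))\lambda}.$$
A union bound over at most $2^{2\beta\lambda}$ pairs proves the claim.

*Part 3.* W.h.p. at least $d/2$ starts are admissible. Given the data and the set of these neurons, their limits are i.i.d. and take at most $K_{\rm attr}$ values. Collisions are least likely under the uniform law, and $d^2/K_{\rm attr}\to\infty$. So a collision occurs w.h.p.

*Part 4.* By (14) and binomial tail bounds, the two initial patterns differ on $(1/2+o(1))\lambda$ samples of $B$, and only $o(\lambda)$ coordinates have $|\zeta_i|<2\delta$. The patterns of the limits $v,\tilde v$ therefore differ on a set $J$ of size $(1/2+o(1))\lambda$. Both limits have norm $(1+o(1))m$.

By (4) and (6), $\|v-\tilde v\|\le(1+o(1))\kappa\sqrt{\varepsilon/2}$. Conversely, for $i\in J$ the products $x_i\cdot v$ and $x_i\cdot\tilde v$ have opposite signs. By (2), their moduli sum to at least $(1-\delta)\kappa$ for all but $o(\lambda)$ of these samples. Thus
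$$\Big\|X_J\Big(\frac v{\|v\|}-\frac{\tilde v}{\|\tilde v\|}\Big)\Big\|\ge(1-o(1))\frac\kappa m\sqrt{\lambda/2}.$$
As $\|X_J\|^2\le(1+o(1))D$, both bounds give the angle $(1+o(1))\kappa\sqrt{\varepsilon/2}/m$. ∎

## Appendix E: Racing

Gradient flow conserves $c_\alpha^2-\|w_\alpha\|^2$, and the logarithmic growth rate of a balanced neuron is bounded in absolute value. So each of the $d$ neurons keeps $c_\alpha=\|w_\alpha\|>0$. With $\ell_i=1/(1+e^{y_if(x_i)})$,
$$\frac{dw_\alpha}{dt}=\frac{\|w_\alpha\|}4\big(\gamma(g)+p\big),\qquad p=\frac2N\sum_i(2\ell_i-1)g_iy_ix_i .$$
We have $|2\ell_i-1|\le|f(x_i)|/2$, and the vector of outputs has norm at most $\|X\|Q$. Hence $\|p\|\le\|X\|^2Q/N\lesssim Q$. While $Q\le\kappa^3$, the vector $w_\alpha/\sigma$ is therefore a perturbed trajectory in the time $d\tau=\|w_\alpha\|\,dt/(4\sigma)$, provided its start is admissible.

**Proof of Theorem 3.4, part 1:** By Lemma D.1, $(1+m\tau)/3\le1/\sigma\le T$, so $\tau\le T$. Lemma D.2 applies throughout. As in Appendix D.3, w.h.p. each pair starts with opposite gates on $(1/2+o(1))\lambda$ samples of $B$, and all but $o(\lambda)$ of these gates are preserved. ∎

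**Proof of part 2:** We are in the small case. As in Appendix D.3, w.h.p. all starts are admissible, all $|x_i\cdot w_\alpha(0)|\ge\delta\sigma$ on $B$, and the initially active sets $A_\alpha\subset B$ are distinct. Fix such directions and put $v_\alpha=v_{S_0\cup A_\alpha}$.

Lemma D.1 gives $ds/dt\ge1/12$, so the stopping time $t_\sigma$ is finite. It tends to infinity because growth rates are bounded and $q_\sigma/\sigma^2\to\infty$. Before $t_\sigma$, the perturbation tends to zero uniformly as $\sigma\to0$.

By Lemma D.2, the pattern of neuron $\alpha$ is $S_0\cup A_\alpha$ after a time bounded independently of $\sigma$. By (6), its direction $\hat w_\alpha$ is then within $O(e^{-t/12})+o(1)$ of $v_\alpha/\|v_\alpha\|$. Moreover,
$$\frac d{dt}\log\|w_\alpha\|=\frac14\Big(\frac2N\sum_iy_i(x_i\cdot\hat w_\alpha)_++p\cdot\hat w_\alpha\Big).$$
The first term in parentheses is Lipschitz in $\hat w_\alpha$, and it equals $\|v_\alpha\|$ at the limiting direction. Hence
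$$\log\big(\|w_\alpha(t_\sigma)\|/\sigma\big)=\big(\|v_\alpha\|/4+o(1)\big)t_\sigma .$$
The norms $\|v_\alpha\|$ are distinct by Appendix C. So the neuron with the largest $\|v_\alpha\|$ wins, and given the data it is a function of $A_1,\dots,A_d$.

It remains to compare this with the initial alignments. For $i\in B$,
$$|x_i\cdot\mu|\le\kappa+\|x_i\|\,\|v^*-\mu\|\lesssim\sqrt{D\kappa}.$$
The covariance of $(\zeta,\ \xi\cdot\mu/m)$ is therefore within $\chi\lesssim\sqrt{\Lambda\rho}$ of the identity. Since $\chi|B|\lesssim\Lambda^2/\sqrt D\le D^{-1/3}$, the comparison (14), with one more coordinate, has factor $1+o(1)$. Up to $o(1)$ in total variation, the variables $\xi_\alpha\cdot\mu/m$ are thus i.i.d. Gaussians independent of $A_1,\dots,A_d$.

Finally, every target is within $\lesssim\sqrt\kappa$ of $\mu$. This distance is $o(D^{-1/2})$, because $(1-a/4)(1+a)>1$. The cosine between $w_\alpha(0)$ and either its initial or its limiting target is therefore w.h.p. $D^{-1/2}(\xi_\alpha\cdot\mu/m+o(1))$. So the best aligned neuron is asymptotically uniform and independent of the winner. They coincide with probability $1/d+o(1)$. ∎
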